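# The Simulation Complexity of Exogenous Slow States: When Freezing Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes (MDPs) with a finite, controlled fast state and an exogenous slow state. The slow state lives in an arbitrarily large space and is accessed through a simulator. Freezing it reduces the cost of planning, and we ask whether any other method can do better. For every concave bound on how quickly the slow state changes the rewards and (in total variation) the fast transitions, we identify the number $k$ of frozen epochs that a planner must look ahead. Let there be at most $n$ fast states and actions, and let $n\to\infty$ with the other parameters fixed. A frozen-state planner attains normalized regret $6\varepsilon$ with $(\log n)^{k+o(1)}$ simulator calls. When $k\ge1$, every planner needs $(\log n)^{k-o(1)}$ calls in the worst case to attain regret $\varepsilon/1200$. A lower bound of $2^k$ already holds for $n$ polynomial in $k$ and the effective horizon $H$.

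The value of $k$ depends on whether the controller can postpone its start. Suppose that rewards drift by $1/H$ per period and $1/H\le\varepsilon\le1/2$. Then $k$ has order $\varepsilon^{-1}\log(1/\varepsilon)$ if the controller can idle in its initial state. Without this assumption $k$ has order $H\log(1/\varepsilon)$, even if the fast dynamics are deterministic and independent of the slow state. For fixed fast dynamics of diameter $R$, reward drift $\alpha$ per period and a long horizon, the corresponding exponent has order $\alpha R/\varepsilon^2$ in the range $\alpha R\lesssim\varepsilon\lesssim\sqrt{\alpha R}$.

## 1 Introduction

Many operational systems are controlled at high frequency in an environment that changes gradually. The system itself may have few states, while the environment needs a long description, such as a set of forecasts or a market history. Wang and Jiang (2023) call such problems *fast-slow MDPs*. They propose to plan as if the slow state were frozen for $T$ periods at a time, bound the resulting regret, and report large computational savings.

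Their work raises the question of how much a planner can gain from slowness. Freezing is only one way to use it. A planner could also extrapolate the slow state, correct a frozen solution, or combine several resolutions. To decide whether freezing is the right method, and how to choose $T$, one needs a lower bound that applies to all algorithms.

We answer this question for exogenous slow states, in the regime where the cost may not depend on the size of the slow state space. Cost is measured in simulator calls.

### 1.1 Main Contributions

1. **A regret bound for freezing.** Assume that the slow state changes the rewards and fast transitions slowly, and that the controller can postpone its start. We call the second property *slack*. Freezing with continuation values then has small regret, with no mixing assumption and no Lipschitz assumption on the slow dynamics or the value function (Proposition 4.1).

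2. **Matching complexity bounds.** For every concave drift bound and every level of slack, we give an explicit freezing length $T$ and lookahead $k$. The same integer $k$ is the exponent in an upper bound for a frozen-state planner and in a lower bound for all planners (Theorem 6.1). The two bounds use accuracies that differ by an absolute constant factor, and the lower bound needs a sufficiently large fast state space.

3. **Slack is necessary.** Without enough slack the optimal freezing length is $T=1$. The worst-case cost is then exponential in the horizon as soon as the total drift over the horizon exceeds the target regret by a constant factor. This holds even if the slow state affects only the rewards.

4. **Communicating fast dynamics.** For fixed fast dynamics of small diameter and a long horizon, we obtain matching exponents that stay bounded as the horizon grows (Theorem 6.2).

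The main obstacle in the lower bounds is that a slow state cannot push information into the fast state quickly. We make the controller carry that information, and we check its honesty once, with a penalty that rises slowly.

## 2 Related Work

The frozen-state value iteration of Wang and Jiang (2023) allows endogenous slow states and uses a zero terminal value at the lower level. Its regret bound does not vanish as the slow state stops moving, and no lower bound is given. Averaging for two-timescale control is classical (e.g., Shi et al., 1998). Musavi and Ornik (2026) bound the loss from intermittent model updates under a mixing condition. Cheung et al. (2020) compare frozen optimal gains with the dynamic optimum, and obtain a square-root gap of the kind that reappears in Section 7.

Planning at a cost independent of the state space begins with the sparse sampling of Kearns et al. (2002), which we apply to epochs. Multilevel methods improve the dependence on accuracy (Beck et al., 2023; Syed and Wang, 2023). Belomestny (2026a,b) proves minimax simulator bounds in terms of dimension, horizon and noise regularity. Shapiro and Nemirovski (2005) discuss the exponential cost of scenario trees. Learning with exogenous states has been studied in terms of the size or effective dimension of the exogenous space, and for i.i.d. contexts (Wan et al., 2024; Maran et al., 2026; Pla et al., 2026). These works do not describe how planning complexity depends on the speed of drift.

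Our lower bounds use the sum-check protocol (Lund et al., 1992). They also use the fact that few evaluations of a low-degree polynomial hide its sum (Juma et al., 2009; Aaronson and Wigderson, 2009; Chiesa et al., 2018). A public-coin protocol is a game against nature (Papadimitriou, 1985), so it becomes an MDP if its coins may drive the transitions. Slowness forbids this, and our contribution is an embedding that respects it. The check that we use rests on the incidence property of lines familiar from authentication codes (Gilbert et al., 1974; Gemmell and Naor, 1993).

## 3 Fast-Slow MDPs

### 3.1 Base Model

The slow state $X_t$ is a Markov chain with kernel $K$ on a finite or countable set $\mathcal X$. The fast state $y_t$ and the action $a_t$ belong to sets $\mathcal Y$ and $\mathcal A$ with at most $n$ elements each. In period $t$ the controller observes $(X_t,y_t)$, chooses $a_t$, and earns $r(X_t,y_t,a_t)\in[0,1]$. Then $y_{t+1}\sim P_{X_t}(\cdot\mid y_t,a_t)$ and $X_{t+1}\sim K(X_t,\cdot)$ are drawn independently.

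Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. From the initial state $(x_0,y_0)$, a policy $\pi$ has normalized value
$$U^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(X_t,y_t,a_t).$$
Its *regret* is $U^*-U^\pi$, where $U^*=\max_\pi U^\pi$.

We compare slow states by their effect on the fast problem:
$$\delta_r(x,x')=\max_{y,a}|r(x,y,a)-r(x',y,a)|,\qquad \delta_P(x,x')=\max_{y,a}\|P_x(\cdot\mid y,a)-P_{x'}(\cdot\mid y,a)\|_{\rm TV}.$$
A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$. Every modulus is subadditive.

**Assumption 1 (Slowness).** There are moduli $\omega_r,\omega_P$ such that, for all $x$ and $t$,
$$\mathbb E[\delta_r(x,X_t)\mid X_0=x]\le\omega_r(t),\qquad \mathbb E[\delta_P(x,X_t)\mid X_0=x]\le\omega_P(t).$$

For example, let rewards be 1-Lipschitz in a Euclidean slow state. Steps of length at most $\alpha$ give $\omega_r(t)=\alpha t$, and martingale steps of that length give $\omega_r(t)=\alpha\sqrt t$. Unlike Wang and Jiang, we measure changes in the fast transitions in total variation.

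**Assumption 2 (Slack $D$).** For each integer $T\ge1$, the chain with fixed kernel $P_{x_0}$, started at $y_0$, admits a policy and a stopping time $\tau\ge T$ such that $y_\tau=y_0$ and $\mathbb E\tau\le T+D$.

An idle action at $y_0$ gives slack $0$. A kernel has *diameter* at most $R$ if every state can be reached from every other in expected time at most $R$, and this gives slack $R$. We allow $D=\infty$, which imposes no condition.

The following quantities are used throughout.

| Symbol | Description |
|---|---|
| $\Delta(t)=\omega_r(t)+H\omega_P(t)$ | Cost of using a model that is $t$ periods old |
| $L(t)=t/H+\Delta(t)$ | Cost of running $t$ periods late |
| $t_\varepsilon=L^{-1}(\varepsilon)$ | Delay that costs $\varepsilon$; it satisfies $t_\varepsilon\le\varepsilon H$ |
| $S=\min\{1,\Delta(H)\}$ | Total drift over the horizon |

### 3.2 The Planning Problem

A *planner* knows everything except $K$. It controls the system online and may randomize. At any time it may *call the simulator* at any $x\in\mathcal X$ and receive a fresh sample from $K(x,\cdot)$. Its cost is the largest total number of calls that it makes on any run. For a class of instances, $Q_n(\varepsilon)$ denotes the least cost of a planner whose regret is at most $\varepsilon$ on every instance in the class.

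## 4 The Frozen-State Approximation

Divide time into *epochs* of $T$ periods, and let $\sigma(t)=T\lfloor t/T\rfloor$. In the *$T$-frozen model*, period $t$ uses the rewards and fast transitions of $X_{\sigma(t)}$. An *epoch policy* is a policy whose action at time $t$ depends on the slow path only through $X_0,\dots,X_{\sigma(t)}$.

For $v\in\mathbb R^{\mathcal Y}$ and bounded $V:\mathcal X\to\mathbb R^{\mathcal Y}$, define the lower-level and upper-level operators
$$(B_xv)(y)=\max_a\Big\{(1-\gamma)r(x,y,a)+\gamma\sum_{y'}P_x(y'\mid y,a)v(y')\Big\},$$
$$(FV)(x)=B_x^T\big(\mathbb E[V(X_T)\mid X_0=x]\big),$$
where $B_x^T$ means $T$ applications of $B_x$. The operator $F$ is a $\gamma^T$-contraction. By dynamic programming over epochs, its fixed point $V^T$ is the optimal value of the $T$-frozen model among epoch policies. For $T=1$ this is the base model. We write $V^\infty(x)$ for the fixed point of $B_x$, which is the value when $x$ is frozen forever.

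**Proposition 4.1 (Regret of freezing).** *Under Assumptions 1 and 2, an epoch policy whose value in the $T$-frozen model is at least $V^T(x_0)(y_0)-\eta$ has regret at most*
$$L(T+D)+\Delta(T)+\eta$$
*in the base model.*

*Proof.* See Appendix A.2. ∎

Freezing makes the model slightly wrong, and it also withholds news. A small change in the slow state can carry important news about later rewards. Slack repairs this second effect, because a controller that starts one epoch late receives all the news it needs in time.

## 5 Frozen-State Sparse Sampling

Fix $T$, a depth $k$, an accuracy $\varepsilon\in(0,1]$ and a leaf function $V_k$. Put
$$M=\lceil 8k^4\varepsilon^{-2}\ln(2n)\rceil .$$

> **Algorithm 1: Frozen-State Sparse Sampling (FSSS)**
>
> *Estimate*$(j,x)$:
> 1. If $j=k$, return $V_k(x)$.
> 2. Simulate $M$ independent $T$-step successors $x_1,\dots,x_M$ of $x$.
> 3. Set $\hat w=\frac1M\sum_i$ *Estimate*$(j+1,x_i)$ and return $B_x^T\hat w$.
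>
> *Control.* In epoch $j=0,\dots,k-1$, run *Estimate*$(j,X_{jT})$ with fresh samples. Follow the $T$-period policy that attains $B_{X_{jT}}^T\hat w$.

Each sample serves all fast states and actions at once. Each internal node of the sampling tree needs $T$ frozen backups.

**Proposition 5.1.** *Let $k\ge1$ and $V_j=F^{k-j}V_k$, and suppose that $V_0,\dots,V_k$ take values in $[0,\Lambda]$.*

*(i) The output of Estimate$(0,x)$ differs from $V_0(x)$ by at most $\Lambda\varepsilon/4$ in expected sup norm.*

*(ii) In the $T$-frozen model started at $(x,y)$, the expected normalized reward of FSSS over $k$ epochs, plus $\gamma^{kT}\mathbb E\,V_k(X_{kT})(y_{kT})$, is at least $V_0(x)(y)-\Lambda\varepsilon/2$.*

*(iii) Estimate$(0,x)$ makes at most $2TM^k$ calls, and the control phase makes at most $4TM^k$.*

*Proof.* See Appendix A.3. ∎

## 6 Theoretical Analysis

### 6.1 A General Lemma

Both lower bounds embed the following *relay game*. Fix integers $k\ge1$ and $b\ge2$, and a prime $q\in[4kb,8kb]$. Let $G=\{0,\dots,b-1\}\subset\mathbb F_q$. Let $\mathcal P$ be the set of univariate polynomials over $\mathbb F_q$ of degree at most $2b-2$.

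Nature draws a uniformly random polynomial $f$ in $k$ variables, of degree at most $2b-2$ in each. It also draws independent uniform coins $c_1,\dots,c_k\in\mathbb F_q$. A *tag* is a pair $z=(z^1,z^2)\in\mathbb F_q^2$, updated by
$$\theta(z,c)=(c,\;z^1c+z^2).$$
Put $z_0=(0,0)$ and $z_j=\theta(z_{j-1},c_j)$. The *key* is $(f(c_1,\dots,c_k),z_k)$.

The player makes $k+1$ moves.

- In move $0$ it chooses $g_1\in\mathcal P$. Its tag is $z_0'=(0,0)$.
- In move $j\in\{1,\dots,k\}$ it reports a value $c_j'\in\mathbb F_q$, and its tag becomes $z_j'=\theta(z'_{j-1},c_j')$. If $j<k$, it also chooses $g_{j+1}\in\mathcal P$ with $\sum_{v\in G}g_{j+1}(v)=g_j(c_j')$.

The player wins if its *output* $(g_k(c_k'),z_k')$ equals the key. It is *timely* if each $c_j$ is independent of the collection consisting of $f$, the earlier coins and moves $0,\dots,j-1$.

A deterministic automaton can process the moves without seeing the coins or $f$. Its *register* holds the current polynomial and tag, and finally the output, so it has $q^{2b+1}$ possible values. It enforces the sum constraint by adding a constant to the proposed polynomial, which is possible because $b$ is invertible modulo $q$.

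**Lemma 6.1.** *(i) A player that knows $f$, and sees $c_j$ just before move $j$, can win surely.*

*(ii) A timely player that has seen fewer than $b^k$ evaluations of $f$ before move $0$, and has no other information about $f$ at that time, wins with probability at most $1/2$.*

*Proof.* See Appendix C.1. ∎

### 6.2 General Fast Dynamics

For $\varepsilon\in(0,1]$, define
$$T=\begin{cases}\max\{1,\lfloor t_\varepsilon\rfloor\},&D\le t_\varepsilon,\\ 1,&D>t_\varepsilon,\end{cases}\qquad k=\min\{j\ge0:\gamma^{jT}S\le\varepsilon\}.\tag{1}$$
The lower bounds require
$$n\ge 8kH^2(8kb)^{2b+1}.\tag{2}$$

**Theorem 6.1.** *Fix $\gamma,\omega_r,\omega_P$ and $D\in[0,\infty]$, and consider all instances that satisfy Assumptions 1 and 2. Let $T$ and $k$ be given by (1).*

*(i) $Q_n(6\varepsilon)\le4TM^k$, and no calls are needed if $k=0$.*

*(ii) If $k\ge1$ and (2) holds for an integer $b\ge2$, then $Q_n(\varepsilon/1200)\ge b^k$.*

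*The instances that prove (ii) satisfy the drift bounds along every path. If $\omega_P\equiv0$, their fast dynamics are deterministic and independent of the slow state.*

*Proof.* See Appendices B.1 and C.2. ∎

### 6.3 Communicating Fast Dynamics

If the fast state can cross its state space before the slow state moves appreciably, a planning window of length about $R/\varepsilon$ replaces the horizon.

**Theorem 6.2.** *Fix $\gamma$, $\omega_r$ and an integer $R\ge2$, and set $\omega_P\equiv0$. Consider all instances that satisfy Assumption 1 and whose fast kernel is independent of $x$ and has diameter at most $R$. Suppose that $0<\varepsilon\le1/2$, $R\le t_\varepsilon$ and $H\ge4R/\varepsilon^2$. Put*
$$T=\lfloor t_\varepsilon\rfloor,\qquad k=\lfloor R/(\varepsilon T)\rfloor .$$

*(i) $Q_n(10\varepsilon)\le6H(1+\ln(1/\varepsilon))M^k$, and no calls are needed if $k=0$. The planner makes at most $6TM^k$ calls in each window of $(k+1)T$ periods.*

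*(ii) If $k\ge1$ and (2) holds for an integer $b\ge2$, then $Q_n(\varepsilon/1200)\ge b^k$.*

*Proof.* See Appendices B.2 and C.3. ∎

## 7 Interpreting the Complexity Analysis

### 7.1 How Closely the Bounds Match

Let $k\ge1$, and let $n\to\infty$ with the other parameters fixed. Then $M=O(\log n)$, and (2) permits $b$ of order $\log n/\log\log n$. Both theorems therefore give
$$Q_n(10\varepsilon)\le(\log n)^{k+o(1)},\qquad Q_n(\varepsilon/1200)\ge(\log n)^{k-o(1)}.$$
Taking $b=2$ gives the lower bound $2^k$ with $n$ polynomial in $k$ and $H$. The exponents then match up to a logarithmic factor, apart from the prefactors that are linear in $T$ or $H$.

### 7.2 Selecting $T$

The table lists the order of $k$ when one modulus is nonzero. The first two columns of results assume $\varepsilon\le S/2$ and write $\lambda=\ln(S/\varepsilon)$. The last assumes the hypotheses of Theorem 6.2 and $k\ge1$.

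| Drift | Idle action ($D=0$) | No slack ($D=\infty$) | Diameter $R$ |
|---|---|---|---|
| $\omega_r=\alpha t$ | $\lambda\min\{H,(1+\alpha H)/\varepsilon\}$ | $\lambda H$ | $\alpha R/\varepsilon^2$ |
| $\omega_r=\alpha\sqrt t$ | $\lambda\min\{H,1/\varepsilon+\alpha^2H/\varepsilon^2\}$ | $\lambda H$ | $\alpha^2R/\varepsilon^3$ |
| $\omega_P=\alpha t$ | $\lambda\min\{H,(1+\alpha H^2)/\varepsilon\}$ | $\lambda H$ | not covered |

We draw three conclusions.

1. With slack, one should freeze for as long as one could afford to run late. In the tabulated cases, with $\varepsilon$ a sufficiently small fraction of $S$, no planner improves the order of the resulting exponent.
2. Slowness alone does not remove the exponential dependence on the horizon. Adding one idle action at the initial state can do so.
3. With communicating fast dynamics, no simulation is needed down to regret of order $\sqrt{\alpha R}$ for linear drift, or $(\alpha^2R)^{1/3}$ for diffusive drift. Below these thresholds the worst-case cost grows exponentially.

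## 8 Conclusion

For exogenous slow states in large spaces, the number of frozen epochs is the minimax exponent of simulation cost, up to a constant change in accuracy. Whether epochs longer than one period help is decided by slack.

These are worst-case results. Our hard instances have large slow state spaces, and their slow dynamics turn small differences into large ones. The sharp complexity for nonexpansive slow dynamics is not settled here. Neither is the case of endogenous slow states, nor that of communicating fast dynamics that drift.

## Appendix A Proofs from Sections 4 and 5

### A.1 Technical Lemma

Write $\delta=\delta_r+H\delta_P$. Assumption 1 and the Markov property give
$$\mathbb E\,\delta(X_s,X_{s+t})\le\Delta(t).\tag{3}$$
We use the following form of the standard simulation lemma.

**Lemma A.1.** *Run one policy in two systems with the same slow path and initial fast state. In period $t$ the first system uses the rewards and fast transitions of a slow state $Z_t$, and the second uses those of $Z_t'$. Here $Z_t'$ depends only on the slow path. The state $Z_t$ may also depend on the policy's randomness and on the first system's history. Then the two normalized values differ by at most $(1-\gamma)\sum_t\gamma^t\,\mathbb E\,\delta(Z_t,Z_t')$.*

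*Proof.* Condition on the slow path and the policy's randomness. Couple the fast transitions maximally for as long as the fast histories agree. While they agree, so do the actions, and the rewards differ by at most $\delta_r(Z_t,Z_t')$. The first disagreement occurs at time $t+1$ with probability at most $\mathbb E\,\delta_P(Z_t,Z_t')$. It changes the remaining normalized reward by at most $\gamma^{t+1}\le(1-\gamma)\gamma^tH$. Summing over $t$ proves the claim. ∎

### A.2 Proof of Proposition 4.1

By Lemma A.1 and (3), the values of any policy in the base model and the $T$-frozen model differ by at most $\Delta(T)$. It remains to prove
$$U^*\le V^T(x_0)(y_0)+L(T+D).\tag{4}$$

Let $\nu^*$ be an optimal stationary policy of the base model. Take the policy and stopping time $\tau$ of Assumption 2, extended arbitrarily to histories of probability zero. Define $\bar\pi$ to follow that policy before time $\tau$, and to play $\nu^*(X_{t-\tau},y_t)$ at times $t\ge\tau$. Since $t-\tau\le t-T<\sigma(t)$, this is an epoch policy.

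Run $\bar\pi$ in an auxiliary system with $Z_t=x_0$ for $t<\tau$ and $Z_t=X_{t-\tau}$ for $t\ge\tau$. In this system $\tau$ is independent of the slow path. From time $\tau$ onward, the system is a copy of the base model under $\nu^*$. Its value is therefore at least
$$\mathbb E[\gamma^\tau]\,U^*\ge U^*-(T+D)/H.$$

Now take $Z_t'=X_{\sigma(t)}$. The states $Z_t$ and $Z_t'$ are always at most $\tau$ periods apart on the slow path. Independence, (3) and Jensen's inequality give
$$\mathbb E\,\delta(Z_t,Z_t')\le\mathbb E\Delta(\tau)\le\Delta(T+D).$$
By Lemma A.1, $\bar\pi$ earns at least $U^*-L(T+D)$ in the $T$-frozen model. This proves (4). ∎

### A.3 Proof of Proposition 5.1

Put $w_j(x)=\mathbb E[V_{j+1}(X_T)\mid X_0=x]$. By Hoeffding's maximal inequality, the average of $M$ independent copies of $V_{j+1}(X_T)$ has expected sup-norm error at most
$$\xi=\Lambda\sqrt{\ln(2n)/(2M)}\le\Lambda\varepsilon/(4k^2).$$
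Since $B_x$ is nonexpansive, backward induction gives $\mathbb E\|\hat w-w_j(x)\|_\infty\le(k-j)\xi$ in *Estimate*$(j,x)$. The same bound holds for the distance from its output to $V_j(x)$. This proves (i).

A $T$-period policy that is optimal for terminal vector $\hat w$ loses at most $2\|\hat w-w_j(x)\|_\infty$ when the terminal vector is $w_j(x)$. In the frozen model, given the history at the start of an epoch, the fast and slow states at its end are independent. Hence $w_j(x)$ is the correct terminal vector. Telescoping over $k$ epochs bounds the expected loss by $2k^2\xi$, which proves (ii).

*Estimate*$(j,x)$ makes $T(M+\dots+M^{k-j})\le2TM^{k-j}$ calls. Summing over $j$ proves (iii). ∎

## Appendix B Proofs of the Upper Bounds

### B.1 Proof of Theorem 6.1(i)

Run FSSS with $V_k=V^\infty$. From time $kT$ onward, follow a stationary policy that is optimal when $X_{kT}$ is frozen forever. The result is an epoch policy, and its cost is bounded by Proposition 5.1(iii). It makes no calls if $k=0$.

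Jensen's inequality gives $(1-\gamma)\sum_t\gamma^t\Delta(t)\le\Delta(H)$. All values lie in $[0,1]$, so Lemma A.1 shows that a policy's values in the $T$-frozen and permanently frozen models differ by at most $S$. This has two consequences.

- We have $\|V^T-V^\infty\|_\infty\le S$, and hence $F^kV^\infty\ge V^T-\gamma^{kT}S$.
- In the $T$-frozen model, the final stationary policy earns at least $V^\infty(X_{kT})(y_{kT})-S$ from time $kT$ onward.

By Proposition 5.1(ii), the planner is within $2\gamma^{kT}S+\varepsilon/2\le3\varepsilon$ of $V^T(x_0)(y_0)$ in the frozen model. If $T=1$, this is already its regret. Otherwise $T,D\le t_\varepsilon$, and Proposition 4.1 adds at most $L(2t_\varepsilon)+\Delta(t_\varepsilon)\le3\varepsilon$. ∎

### B.2 Proof of Theorem 6.2(i)

Let $W=(k+1)T$ and $\Lambda=1-\gamma^W$. The hypotheses give
$$R/\varepsilon<W\le R/\varepsilon+T\le H.$$
Thus $\Lambda\ge W/(2H)$ and $R/H\le2\varepsilon\Lambda$.

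Take $V_k=F0$, so that $V_0=F^{k+1}0$ and all $V_j$ have values in $[0,\Lambda]$. Put $\bar v(x)=\max_yV_0(x)(y)$. Monotonicity of $F$ gives
$$\max_yV^T(x)(y)\le\bar v(x)+\gamma^W\,\mathbb E\big[\max_yV^T(X_W)(y)\mid X_0=x\big].$$
Iterating this inequality and applying (4) with $D=R$, we obtain
$$U^*\le\sum_{i\ge0}\gamma^{iW}\,\mathbb E\,\bar v(X_{iW})+2\varepsilon.\tag{5}$$

**The planner.** Divide time into windows of $W$ periods. Consider one window, and count time from its start, where the slow state is $x$. The planner chooses a state $\hat y$ that maximizes the output of *Estimate*$(0,x)$. It travels to $\hat y$, which takes a time $\tau$ with $\mathbb E\tau\le R$. It then executes FSSS with a delay of $\tau$: step $s$ is taken at real time $\tau+s$ and uses $X_{\sigma(s)}$. In the last epoch it follows the optimal frozen policy for terminal value zero. It abandons the execution when the window ends.

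**Reward in a window.** Imagine the delayed execution continued for all $W$ steps, with states and actions $(y_s,a_s)$. The fast kernel is fixed, so this run has exactly its law in the frozen model. By Proposition 5.1(i) and (ii), its expected frozen reward is at least $\bar v(x)-\varepsilon\Lambda$. If $k=0$ there is no sampling error and the same bound holds.

The extra discounting costs at most $\tau/H$, and so do the abandoned steps. The real reward in the window is therefore at least
$$(1-\gamma)\sum_{s<W}\gamma^s r(X_{\tau+s},y_s,a_s)-2\tau/H.$$
Given the history at the start of the window, $\tau$ is independent of the subsequent slow path. Hence
$$\mathbb E\,\delta_r(X_{\sigma(s)},X_{\tau+s})\le\omega_r(T+R)\le2\varepsilon.$$
The expected real reward is thus at least
$$\bar v(x)-3\varepsilon\Lambda-2R/H\ge\bar v(x)-7\varepsilon\Lambda .$$

**Conclusion.** Since $\sum_i\gamma^{iW}=1/\Lambda$, (5) bounds the regret by $9\varepsilon$. Acting arbitrarily in windows that start after time $H\ln(1/\varepsilon)$ adds at most $\varepsilon$. At most $1+H\ln(1/\varepsilon)/W$ windows remain, and each uses at most $6TM^k$ calls by Proposition 5.1(iii). ∎

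## Appendix C Proofs of the Lower Bounds

### C.1 Proof of Lemma 6.1

Define
$$g_j^*(\zeta)=\sum_{v\in G^{k-j}}f(c_1,\dots,c_{j-1},\zeta,v).$$
Then $g_j^*\in\mathcal P$, $\sum_{v\in G}g_{j+1}^*(v)=g_j^*(c_j)$ and $g_k^*(c_k)=f(c_1,\dots,c_k)$. Reporting every coin truthfully and choosing $g_j=g_j^*$ proves (i).

For (ii), we bound three events.

**$E_1$: $g_1=g_1^*$.** Let $A$ be the set of points at which $f$ was evaluated before move $0$. The polynomials of degree less than $b$ in each variable form a space of dimension $b^k>|A|$. So some nonzero polynomial $e$ in this space vanishes on $A$. By interpolation, $e(v)\ne0$ for some $v\in G^k$.

Multiply $e$ by the Lagrange polynomial that equals $1$ at $v$ and $0$ elsewhere on $G^k$. The product has degree at most $2b-2$ in each variable, vanishes on $A$, and has a nonzero sum over $G^k$.

Given the player's information, $f$ is uniform on a coset of the space of admissible polynomials that vanish on $A$. This holds for adaptively chosen points as well. Hence the sum of $f$ over $G^k$ is conditionally uniform on $\mathbb F_q$. On $E_1$ this sum equals $\sum_{v\in G}g_1(v)$, so $\mathbb P(E_1)\le1/q$.

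**$E_2$: for some $j$, $g_j\ne g_j^*$ but $g_j(c_j)=g_j^*(c_j)$.** By timeliness, $c_j$ is independent of the pair $(g_j,g_j^*)$. Thus $\mathbb P(E_2)\le k(2b-2)/q$.

**$E_3$: for some $j$, $z'_{j-1}\ne z_{j-1}$ but $z'_j=z_j$.** Equality of the first coordinates forces $c_j'=c_j$. Equality of the second then says that two distinct affine functions agree at $c_j$. The coin is independent of this pair of functions, and they agree at no more than one point. Thus $\mathbb P(E_3)\le k/q$.

Suppose that none of these events occurs. A false report makes the first coordinates of the tags differ. The tags then differ until the end, so the player loses.

If every report is true, start from $g_1\ne g_1^*$. Whenever $g_j\ne g_j^*$ we have $g_j(c_j)\ne g_j^*(c_j)$, and for $j<k$ the sum constraint gives $g_{j+1}\ne g_{j+1}^*$. Therefore $g_k(c_k)\ne f(c_1,\dots,c_k)$, and the player again loses.

The winning probability is at most $(1+k(2b-1))/q\le1/2$. ∎

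### C.2 Proof of Theorem 6.1(ii)

Put $h=\lceil H\rceil$ and $s_{\max}=kT+2h$. We use the facts $T\le H$, $\gamma^H\ge1/4$ and $\gamma^h\ge1/8$. Define the moduli
$$\rho_r=\min\{1,\omega_r\},\qquad\rho_P=\min\{1,H\omega_P\}.$$
Let $p=1$ if $D\le t_\varepsilon$, and $p=\lfloor t_\varepsilon\rfloor+1$ otherwise. Every multiple $\ell$ of $p$ with $\ell\ge T$ satisfies $\ell\ge t_\varepsilon/2$. By concavity, it satisfies
$$L(\ell)\ge\varepsilon/2.\tag{6}$$

**Slow state.** The slow state consists of a clock $s\in\{0,\dots,s_{\max}\}$, the coins $c_j$ with $j\le k$ and $jT\le s$, and, if $s\ge kT$, a field element $\phi$. The clock starts at $0$ and advances by one per period until $s_{\max}$, where the slow state is absorbed. Coin $c_j$ is drawn when the clock reaches $jT$. On reaching $kT$, the kernel also sets $\phi=f(c_1,\dots,c_k)$. The key of such a state is $(\phi,z_k)$.

We include every value of $\phi$ in $\mathcal X$. Thus only $K$ will depend on $f$, and a simulator call reveals at most one evaluation of $f$.

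**Fast state.** There are three kinds of fast states:

- a cycle of $p$ waiting states through $y_0$;
- an absorbing dead state with reward zero;
- running states, each consisting of a clock $m\in\{1,\dots,s_{\max}\}$ and a register of the relay game.

At $y_0$ the controller either goes round the cycle, earning zero for $p$ periods, or departs. Departure counts as a running step with $m=0$. A running step advances $m$ by one, up to $s_{\max}$. If $m=jT$ with $0\le j\le k$, the action is read as move $j$ and updates the register. Otherwise the register is unchanged. The actions are the elements of $\mathbb F_q\times\mathcal P$ and one waiting action, which is read as a fixed move in running states.

There are at most $6kHq^{2b+1}$ fast states and fewer actions, so (2) suffices. The waiting cycle gives slack $p-1\le D$.

**Penalties.** For a running step, define
$$u=\max\Big\{(s-m)_+,\ (s-kT)_+\mathbf 1\{m>kT\text{ and register}\ne\text{key}\}\Big\},$$
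where the second term is zero for $s\le kT$. The step earns $1-\rho_r(u)$. With probability $\rho_P(u)/H$ it leads to the dead state instead of its usual successor.

For a fixed fast state, $u$ changes by at most one per slow transition. Subadditivity of $\rho_r$ and $\rho_P$ therefore gives Assumption 1 along every path. If $\omega_P\equiv0$, the fast transitions are deterministic and independent of the slow state.

A controller that knows $f$ can depart at time $0$ and play as in Lemma 6.1(i). It keeps $u=0$ forever, so $U^*=1$.

**The cost of a penalty.** Fix a planner with fewer than $b^k$ calls, and draw $f$ at random. First generate its run with deaths suppressed. The true run is obtained by killing this run, using independent randomness, with the stated probabilities. We condition on the suppressed run and bound the expected *loss*, defined as one minus the normalized reward.

Suppose that $u\ge u_0$ during $h$ consecutive running periods starting at time $t$. The reduced rewards cause a loss of at least
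$$\gamma^t(1-\gamma^h)\rho_r(u_0)\ge\gamma^t\rho_r(u_0)/2.$$
Death occurs by time $t+h$ with probability at least $1-e^{-\rho_P(u_0)}\ge\rho_P(u_0)/2$. This causes an expected loss of at least $\gamma^t\rho_P(u_0)/16$. Taking the larger of the two bounds, the expected loss from time $t$ onward is at least
$$\gamma^t\,\frac{\rho_r(u_0)+\rho_P(u_0)}{18}\ \ge\ \gamma^t\,\frac{\min\{1,\Delta(u_0)\}}{18}.\tag{7}$$

Let $\ell$ be the departure time, which is a multiple of $p$ or infinite.

**Late departure: $\ell\ge T$.** If $\ell>h$, waiting alone loses at least $1/2$. Otherwise $u\ge\ell$ during the $h$ periods starting at time $\ell$. By (7), the loss is at least
$$1-\gamma^\ell+\gamma^\ell\min\{1,\Delta(\ell)\}/18.$$
This expression is at least $\min\{1,\ell/H\}/2$, and also at least $\min\{1,\Delta(\ell)\}/18$. It is therefore at least $\min\{1,L(\ell)\}/20$, which is at least $\varepsilon/40$ by (6).

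**Early departure: $\ell<T$.** Move $j-1$ is made at time $\ell+(j-1)T<jT$, before $c_j$ is drawn. Assign default moves to runs with $\ell\ge T$, an event that is decided before $c_1$ is drawn. The planner then defines a timely player. Before move $0$, its only information about $f$ comes from the simulator. By Lemma 6.1(ii), it departs early and wins with probability at most $1/2$.

If it departs early and loses, then $u\ge h$ at all times from $kT+h$ onward. Minimality of $k$ gives $\gamma^{kT}S>\varepsilon\gamma^T\ge\varepsilon/4$. By (7), the loss is at least
$$\gamma^{kT+h}S/18\ge\varepsilon/576.$$

With probability at least $1/2$, the planner either departs late or departs early and loses. Its regret, averaged over $f$, is thus at least $\varepsilon/1152$. Some fixed $f$ gives regret greater than $\varepsilon/1200$. ∎

### C.3 Proof of Theorem 6.2(ii)

We repeat the game in windows of length $W=4kT$, with an independent random polynomial for each window. Since $1\le k\le R/(\varepsilon T)$ and $H\ge4R/\varepsilon^2$, we have $W\le\varepsilon H\le H/2$ and $T/H\le\varepsilon/4$. Also $L(T)\ge\varepsilon/2$, because $T\ge t_\varepsilon/2$. With $\rho_r=\min\{1,\omega_r\}$, it follows that
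$$\rho_r(T)\ge\varepsilon/4.\tag{8}$$

**The instance.** The slow state is as in Appendix C.2, with two changes. It includes the window index, and its clock $s$ runs modulo $W$. The coins and $\phi$ are erased when the clock returns to $0$.

A running fast state consists of a clock $m$ modulo $W$ and a register. Both clocks start at $0$ and are represented in $\{0,\dots,W-1\}$. A running step advances $m$. Move $j$ is made at $m=jT$ for $0\le j\le k$, and move $0$ resets the register. There are no waiting or dead states.

From a running state the controller may instead *jump* to any running state. A jump takes $J=\lfloor R/2\rfloor$ periods, earns zero, and passes through a chain of $J-1$ transit states attached to its destination. The dynamics are deterministic and independent of the slow state. The diameter is at most $2J-1\le R$. There are at most $JWq^{2b+1}$ fast states and $2Wq^{2b+1}$ actions, so (2) suffices.

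Write $\|s-m\|$ for cyclic distance modulo $W$. A running step earns $1-\rho_r(u)$, where
$$u=\max\Big\{\|s-m\|,\ \big(\min\{s-kT,\,W-s\}\big)_+\mathbf 1\{m>kT\text{ and register}\ne\text{key}\}\Big\}.$$
Again $u$ changes by at most one per slow transition, so Assumption 1 holds. A controller that knows the polynomials can keep $u=0$, so $U^*=1$.

**Loss near one window.** Fix a planner with fewer than $b^k$ calls and a window $i\ge1$. Let $I=[iW-T,(i+1)W)$. We bound the undiscounted loss $\sum_t(1-r_t)$ over windows $i-1$, $i$ and $i+1$. There are three cases.

1. *Some period of $I$ belongs to a jump.* Since $J\le R\le T$, the whole jump lies in the three windows. The loss is at least $J\ge R/3\ge\varepsilon kT/3$.

2. *There is no jump in $I$, and $\|s-m\|\ge T$.* The offset between the clocks is constant on $I$. By (8), the loss is at least $W\varepsilon/4$.

3. *There is no jump in $I$, and the offset $\ell=s-m$, taken modulo $W$, lies in $(-T,T)$.* Then move $j$ is made at time $iW+\ell+jT$. If the game is lost, $u\ge T$ in window $i$ whenever $kT+T\le s\le W-T$. There are at least $kT$ such periods, so by (8) the loss is at least $\varepsilon kT/4$.

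To bound the probability of winning in case 3, consider the first game that the planner starts at a time in $(iW-T,iW+T)$. Fill in default moves if no such game starts or if a jump interrupts it. Move $j-1$ is then determined before time $iW+jT$, so this defines a timely player. Before move $0$, only the simulator gives information about the polynomial of window $i$. By Lemma 6.1(ii), the game is won with probability at most $1/2$.

The expected loss over the three windows is therefore at least $\varepsilon kT/8=\varepsilon W/32$.

**Summing over windows.** Each period belongs to at most three of these triples. The regret, averaged over the polynomials, is at least
$$\frac{1-\gamma}{3}\sum_{i\ge1}\gamma^{(i+2)W}\frac{\varepsilon W}{32}=\frac{\varepsilon}{96}\,\gamma^{3W}\,\frac{(1-\gamma)W}{1-\gamma^W}\ge\frac{\varepsilon}{768}.$$
The last step uses $1-\gamma^W\le(1-\gamma)W$ and $\gamma^{3W}\ge(\gamma^H)^{3/2}\ge1/8$. Some fixed sequence of polynomials therefore gives regret greater than $\varepsilon/1200$. ∎
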